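# The Communication Complexity of High-Accuracy Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed convex optimization, $N$ workers minimize the average of their private losses over a $d$-dimensional domain by exchanging messages with a master. The number of bits required to reach accuracy $\varepsilon$ has been open since the work of Tsitsiklis and Luo (1987), who placed it between $d\log(1/\varepsilon)$ and roughly $d^2\log^2(1/\varepsilon)$ for two parties. We determine it in the high-accuracy regime. When $\log(1/\varepsilon)$ exceeds a constant multiple of $d\log(Nd)$, every randomized protocol needs $\Omega(Nd^2\log(1/\varepsilon))$ bits, regardless of the number of rounds. A deterministic protocol, the **RE**sidual-quantized **CUT**ting plane method (RECUT), attains this bound up to a factor $O(\log(Nd))$. For the lower bound, we rewind an optimization protocol to recover the Hessian of a least squares problem, and we prove that recovering this Hessian is expensive. As consequences, we obtain nearly tight bounds for two-party proper learning of halfspaces with small margin and for distributionally robust optimization.

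## 1 Introduction

Training data are often spread over many devices, and the cost of learning from them is then dominated by communication. Consider a system with one master and $N\ge2$ workers. Worker $j$ holds a convex, 1-Lipschitz loss $f_j$ on the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. The learning task is

$$
\min_{p\in\mathbb B}F(p),\qquad F(p):=\frac1N\sum_{j=1}^N f_j(p). \tag{1}
$$

The master must output $\hat p\in\mathbb B$ with $F(\hat p)\le F^*+\varepsilon$, where $F^*$ is the optimal value. Throughout, logarithms are in base two and $L:=\log(1/\varepsilon)$.

Tsitsiklis and Luo [1] introduced this problem for two parties. They proved a lower bound of $\Omega(dL)$ bits and gave a cutting plane protocol with $O(d^2L(L+\log d))$ bits. For $N$ workers, Korhonen and Alistarh [2] proved a lower bound of order $NdL$. These lower bounds are the cost of sending one accurate vector per worker, whereas the protocol sends about $dL$ such vectors. The gap raises three questions. First, must the coefficient of $L$ be quadratic in the dimension, even with randomness and unlimited interaction? Second, must every worker pay this quadratic cost? For constant-factor least squares regression, the quadratic term is paid only once [4]. Finally, is the dependence on $L$ linear or quadratic?

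We answer all three questions for $L\ge c_0d\log(Nd)$, where $c_0$ is an absolute constant. This covers the limit $\varepsilon\to0$ for every fixed $N$ and every fixed $d\ge34$.

**Contributions.**

**1.** We prove that every randomized protocol for Eq. (1) communicates

$$
\Omega\Big(NdL\cdot\min\Big\{d,\ \frac{L}{\log(NdL)}\Big\}\Big)
$$

bits, provided $L$ exceeds a constant multiple of $\log(NdL)$. In the high-accuracy regime this is $\Omega(Nd^2L)$, which improves the bounds of [1, 2] by a factor $d$. All workers but one hold ordinary least squares losses in the hard instance.

**2.** We give a deterministic protocol, RECUT, with $O(Nd^2\log(d/\varepsilon)\log(Nd))$ bits. Its messages have length independent of $\varepsilon$, which removes the second factor of $L$ from the classical upper bound.

**3.** We show that two-party proper learning of halfspaces with margin $\gamma\le2^{-c_0d\log d}$ costs $d^2\log(1/\gamma)$ bits, up to a factor $O(\log d)$. We also extend the bounds for Eq. (1) to the worst-case objective $\max_jf_j$ when $N\le d/2$.

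## 2 Preliminaries

### 2.1 Communication Complexity of Optimization

We use the standard coordinator model. Each worker has a private two-way channel to the master, and the transcript of a channel determines who speaks next on it. All parties share random coins, local computation is free, and the number of rounds is unrestricted. The cost of a protocol is the worst-case total number of bits over all channels. As usual, protocols are assumed to be measurable.

Earlier lower bounds fall into three groups.

1) Bounds for convex optimization [1, 2] are of order $NdL$. They are nearly tight for well-conditioned smooth problems.

2) Bounds for linear algebra concern inputs with $b$-bit entries. For least squares regression, Vempala, Wang and Woodruff [3] prove $\widetilde\Omega(Nd+d^2b)$, and Ghadiri et al. [4] prove $\widetilde\Omega(Ndb)$ under a mild restriction on the number of rounds. Here the solution is exact or has small relative error, and the corresponding additive accuracy can be exponentially small in $db$. The term $d^2b$ therefore does not yield $d^2L$.

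3) For learning halfspaces, Dagan, Kur and Shamir [5] prove an $\Omega(d^2)$ memory bound for one-pass streaming algorithms. Braverman, Kol, Moran and Saxena [6] prove an $\Omega(d\log n)$ communication bound over domains with $n$ points.

To our knowledge, no previous result gives a lower bound of order $Nd^2L$ for Eq. (1).

### 2.2 Cutting Plane Method

Let $K\subset\mathbb R^d$ be a convex body with centroid $c$. Let $A$ be the symmetric square root of the covariance matrix of the uniform distribution on $K$. We call $\zeta$ the *local coordinate* of the point $p=c+A\zeta$. We use two published facts.

**Fact 1** ([7]). *In local coordinates, $K$ contains the unit ball and is contained in the ball of radius $d+1\le2d$.*

**Fact 2** ([8]). *A halfspace that contains a point with $\|\zeta\|\le s$ contains at least a fraction $1/e-s$ of the volume of $K$.*

In particular, for any unit vector $\nu$, the cut $\langle\nu,\zeta\rangle\le1/10$ removes at least a quarter of the volume.

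## 3 RECUT

A cutting plane method needs only a coarse approximation of the direction of a subgradient of $F$. However, the local subgradients can be exponentially larger than their average. Sending each of them accurately enough takes about $dL$ bits per iteration.

To avoid this cost, worker $j$ maintains an affine minorant $\ell_j$ of $f_j$ on the current body $K$. Its slope $\lambda_j$ is known to the master. If the residual $f_j-\ell_j$ is large near the centroid, the worker can produce a cut alone. If all residuals are small there, their subgradients are small and cheap to send. Quantizing differences of gradients is a familiar device for smooth problems [1, 2]. The residual test makes it applicable without smoothness.

After subtracting constants, we assume $f_j(0)=0$. Initially $K=\mathbb B$, $\Delta=1$ and $\ell_j\equiv-1$. All parties know $K$ and $\Delta$, and hence $c$ and $A$.

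To *cut along* a unit vector $\nu$, the party holding $\nu$ rounds it to a vector $\tilde\nu$ in a fixed $\frac1{40d}$-net of the unit sphere. The master distributes $\tilde\nu$, and everyone replaces $K$ by $K\cap\{\langle\tilde\nu,\zeta\rangle\le1/10\}$. One iteration consists of the following steps.

**1)** Each *worker* reports whether there is a point $\zeta'$ with

$$
\|\zeta'\|\le1/20,\qquad (f_j-\ell_j)(c+A\zeta')>2N\Delta. \tag{2}
$$

If some worker has such a point, the master selects one of these workers. That worker normalizes a subgradient of $\zeta\mapsto(f_j-\ell_j)(c+A\zeta)$ at $\zeta'$ and cuts along it, and the iteration ends.

**2)** Otherwise, each *worker* chooses $g_j\in\partial f_j(c)$ and sends a quantization of $A(g_j-\lambda_j)$. This defines a vector $\lambda_j'$, known to the worker and the master, with

$$
\|A(\lambda_j'-g_j)\|\le\frac{\Delta}{640d^2}. \tag{3}
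$$

**3)** The *master* computes $\bar\lambda=\frac1N\sum_j\lambda'_j$. If $\|A\bar\lambda\|>\Delta/(8d)$, it cuts along $A\bar\lambda/\|A\bar\lambda\|$. Otherwise it instructs every worker to set

$$
\ell_j(p)\leftarrow f_j(c)+\langle\lambda'_j,p-c\rangle-\Delta/8, \tag{4}
$$

and then $\Delta$ is halved. If now $\Delta\le\varepsilon$, the master outputs $c$.

## 4 Masked Least Squares Instance

The hard instance has two components. The first is a least squares problem whose restriction to a hidden subspace has a Hessian that is expensive to learn. The second is a multi-scale perturbation that forces a protocol to solve a sequence of linear systems with this Hessian.

**Setting 1** (Parameters). Let $P=\lceil1000Nd^2L\rceil$, and suppose $d\ge34$ and $L\ge512\log P$. Set

$$
m=\min\Big\{\Big\lfloor\frac d{34}\Big\rfloor,\Big\lfloor\frac{L}{512\log P}\Big\rfloor\Big\},\qquad n=2m,\qquad D=d-2m,
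$$

$$
\delta=\varepsilon^{1/4},\qquad\rho_t=P^{-60t},\qquad a_t=P^{-4}\rho_t .
$$

Note that $D\ge32m$, $D\ge d/2$ and $1/\delta\ge P^{128m}$. We write $p=(w,y)$, where $w=(x,v)\in\mathbb R^m\times\mathbb R^m$ and $y\in\mathbb R^D$. All random objects drawn below are independent.

**1) The masked data.** Draw $B\in\mathbb R^{D\times m}$ and $R_2,\dots,R_N\in\mathbb R^{m\times D}$ with standard Gaussian entries. Draw $Z_2,\dots,Z_N\in\mathbb R^{m\times m}$ with entries of density

$$
\frac{1-\cos z}{\pi z^2}=\frac1{2\pi}\int_{-1}^1(1-|\theta|)e^{\mathrm i\theta z}\,d\theta. \tag{5}
$$

Worker $j\ge2$ receives $R_j$ and $C_j:=R_jB+\delta Z_j$, and forms

$$
\tilde f_j(p)=\tfrac12\big\|v+(C_jx-R_jy)/\delta\big\|^2. \tag{6}
$$

On the subspace $y=Bx$ this equals $\frac12\|v+Z_jx\|^2$. The masking resembles that of learning with errors [9], but our argument uses no computational assumption.

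**2) The perturbation.** For $t=1,\dots,m+1$, partition $\mathbb R^n$ into cubes of side $\rho_t$, using a grid with a uniformly random shift. We call these cubes *level-$t$ cells* and write $c_h$ for the center of a cell $h$. For $t\le m$, the table $U_t$ assigns to every level-$t$ cell an independent vector $U_t(h)$, uniform on $[-1,1]^n$.

Fix a $C^2$ function $\chi_1:\mathbb R\to[0,1]$ that vanishes outside $(-\frac12,\frac12)$, equals one on $[-\frac12+\frac1P,\frac12-\frac1P]$, and satisfies $|\chi_1'|\le2P$ and $|\chi_1''|\le6P^2$. Rescaled copies of $10s^3-15s^4+6s^5$ provide the two transitions. Let $\chi(s)=\prod_{i=1}^n\chi_1(s_i)$ and

$$
\Psi(w)=\sum_{t=1}^m a_t\sum_{h\text{ of level }t}\langle U_t(h),w-c_h\rangle\,\chi\Big(\frac{w-c_h}{\rho_t}\Big).
$$

Worker 1 receives $B$, the grids and the tables, and forms

$$
\tilde f_1(p)=\tfrac12\|w\|^2-\Psi(w)+\frac{P^3}{\delta}\|y-Bx\|. \tag{7}
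$$

**3) Normalization.** Each worker uses $f_j=\delta^2P^{-8}\tilde f_j$, with the following exceptions. Worker 1 uses $f_1=0$ if an entry of $B$ exceeds $P$ in absolute value. Worker $j\ge2$ uses $f_j=0$ if an entry of $R_j$ exceeds $P$, or an entry of $C_j$ exceeds $P^3$, in absolute value.

**4) The hidden path.** Define

$$
H=I_n+\sum_{j\ge2}\begin{pmatrix}Z_j^\top Z_j&Z_j^\top\\ Z_j&I_m\end{pmatrix}\succeq I_n. \tag{8}
$$

Let $w_0=0$. For $t=1,\dots,m+1$, let $h_t$ be the level-$t$ cell containing $w_{t-1}$, and for $t\le m$ let

$$
w_t=w_{t-1}+a_tH^{-1}U_t(h_t). \tag{9}
$$

With high probability, $w_m$ is the $w$-component of the minimizer. Locating the next cell on this path requires solving a linear system in $H$, whose right-hand side is stored in the current cell.

## 5 Complexity Analysis

**Definition 1** (Communication complexity). $\mathrm{CC}(N,d,\varepsilon)$ is the least cost of a protocol that, on every instance of Eq. (1), outputs $\hat p\in\mathbb B$ with $F(\hat p)\le F^*+\varepsilon$ with probability at least $2/3$.

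**Definition 2** (Proper learning with margin $\gamma$). Each worker holds a finite set of labeled unit vectors $(a,\sigma)\in\mathbb R^d\times\{\pm1\}$. It is promised that some unit vector $u$ satisfies $\sigma\langle a,u\rangle\ge\gamma$ on all examples. With probability at least $2/3$, the master must output $\hat u$ with $\sigma\langle a,\hat u\rangle>0$ on all examples.

Below, $c_0$ is a sufficiently large absolute constant.

**Theorem 1** (Lower bound). *Under Setting 1, for every $N\ge2$,*

$$
\mathrm{CC}(N,d,\varepsilon)\ge\frac{NmdL}{10240}.
$$

*In particular, $\mathrm{CC}(N,d,\varepsilon)=\Omega(Nd^2L)$ whenever $d\ge34$ and $L\ge c_0d\log(Nd)$.*

**Theorem 2** (Upper bound). *For all $N\ge2$, $d\ge1$ and $\varepsilon\le1/2$, RECUT solves Eq. (1) deterministically with $O(Nd^2\log(d/\varepsilon)\log(Nd))$ bits.*

**Theorem 3** (Consequences). *Let $d\ge70$.*

*(a) If $\log(1/\gamma)\ge c_0d\log d$, proper learning with margin $\gamma$ by two workers requires $\Omega(d^2\log(1/\gamma))$ bits, and $O(d^2\log(1/\gamma)\log d)$ bits suffice.*

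*(b) Let $2\le N\le d/2$ and $L\ge c_0d\log(Nd)$. For convex, 1-Lipschitz losses with $|f_j|\le1$, minimizing $\max_jf_j$ over $\mathbb B$ to accuracy $\varepsilon$ requires $\Omega(Nd^2L)$ bits, and $O(Nd^2L\log d)$ bits suffice.*

The proofs are in Appendices A, B and C.

The proof of Theorem 1 uses several known techniques. We isolate one worker as in the symmetrization method [10]. We bound correlations with rectangles by Cauchy–Schwarz, as in the discrepancy method [11], and exploit their decay with the rank of the frequency, as Sun and Wang [12] do over finite fields. We track the table entries about which a transcript is informative, as in lower bounds for pointer chasing [13]. Restarting an execution with resampled randomness is the idea of the forking lemma [14].

Our analysis departs from earlier lower bounds for optimization in two respects. First, it extracts much more information than the output contains. We find a segment of the transcript, of relative length $1/m$, in which the protocol advances along the hidden path. Repeating only this segment $2m+1$ times reveals all of $H$, at a constant factor times the original cost. Second, the masking makes even a coarse estimate of a worker's contribution to $H$ cost $\Omega(mDL)$ bits.

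## 6 Conclusion

We have determined the communication complexity of distributed convex optimization up to a factor $O(\log(Nd))$ when $\log(1/\varepsilon)\ge c_0d\log(Nd)$. In this regime the cost per worker is quadratic in the dimension and linear in $\log(1/\varepsilon)$. Our bounds do not match when $\log(1/\varepsilon)$ is much smaller than $d$, and in particular at inverse-polynomial accuracy. Closing that gap, removing the remaining logarithmic factor, and treating instances in which every loss is quadratic are left for future work.

# Appendix

## A Proof of Theorem 1

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Setting 1 is in force throughout. We first prove three lemmas.

**Definition A.1.** An instance is *regular* if both of the following hold.

(i) All entries of $B$, $R_j$ and $Z_j$, for $j\ge2$, are at most $P$ in absolute value.

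(ii) For every $t\le m+1$, the point $w_{t-1}$ is at distance at least $2\rho_t/P$ from the boundary of $h_t$.

**Lemma 1.** *Every $f_j$ is convex and 1-Lipschitz on $\mathbb B$. The instance is regular with probability at least $0.99$. On a regular instance, $\|H\|\le P^3$ and $\|C_j\|_\infty\le P^3$, and every $\varepsilon$-optimal point $(\hat w,\hat y)\in\mathbb B$ satisfies $\hat w\in h_{m+1}$.*

***Proof of Lemma 1:***

*Convexity and Lipschitz continuity.* We have $\|\nabla\chi\|\le2\sqrt nP$ and $\|\nabla^2\chi\|\le6nP^2$. On a level-$t$ cell, $\|U_t(h)\|\le\sqrt n$ and $|\langle U_t(h),w-c_h\rangle|\le n\rho_t/2$. At each point at most one cell per level contributes to $\Psi$. Hence

$$
\|\nabla^2\Psi\|\le\sum_{t=1}^m\frac{a_t}{\rho_t}(4nP+3n^2P^2)\le\frac{7mn^2}{P^2}\le\frac12,\qquad
\|\nabla\Psi\|\le\sum_{t=1}^ma_t(\sqrt n+n^{3/2}P)\le1. \tag{A.1}
$$

So $\tilde f_1$ is convex. When $\|B\|_\infty\le P$, its Lipschitz constant on $\mathbb B$ is at most $2+P^3(1+dP)/\delta\le P^8/\delta^2$.

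For $j\ge2$, we have $\tilde f_j(p)=\frac12\|M_jp\|^2$ for a matrix $M_j$. Outside the exceptional case, $\|M_j\|\le dP^3/\delta\le P^4/\delta$, so the Lipschitz constant is again at most $P^8/\delta^2$.

*Regularity.* A Gaussian entry, or an entry with density (5), exceeds $P$ in absolute value with probability at most $2/P$. There are at most $Nd^2$ entries, so (i) fails with probability at most $0.002$. The point $w_{t-1}$ is independent of the shift of the level-$t$ grid. Thus (ii) fails with probability at most $4n(m+1)/P\le0.002$.

From now on the instance is regular. Then $\|H\|\le1+N(1+m^2P^2)\le P^3$ and $\|C_j\|_\infty\le DP^2+\delta P\le P^3$. In particular, no worker is in the exceptional case.

*The minimizer.* Let $\Phi(w)=\frac12w^\top Hw-\Psi(w)$, so that $\sum_j\tilde f_j(w,Bx)=\Phi(w)$. For $\|w\|\le1$, the gradient of $\sum_{j\ge2}\tilde f_j$ in $y$ at $(w,Bx)$ has norm

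$$
\frac1\delta\Big\|\sum_{j\ge2}R_j^\top(v+Z_jx)\Big\|\le\frac{N\cdot dP\cdot2dP}{\delta}\le\frac{P^3}\delta .
$$

Convexity and the penalty term in Eq. (7) therefore give

$$
\sum_j\tilde f_j(w,y)\ge\Phi(w)\qquad\text{for all }(w,y)\in\mathbb B. \tag{A.2}
$$

By Eq. (9), $\|w_m-w_{t-1}\|\le2\sqrt n\,a_t\le\rho_t/P$ for $t\le m$. By (ii), $w_m$ lies in the part of $h_t$ where the cutoff equals one and has zero gradient. Consequently

$$
\nabla\Psi(w_m)=\sum_{t=1}^ma_tU_t(h_t)=Hw_m .
$$

Thus $w_m$ minimizes $\Phi$, which is $\frac12$-strongly convex by Eq. (A.1). Since $\|w_m\|\le P^{-61}$, the corresponding point on the subspace $y=Bx$ lies in $\mathbb B$.

For an $\varepsilon$-optimal point, Eq. (A.2) now gives $\frac14\|\hat w-w_m\|^2\le\varepsilon NP^8/\delta^2$. Hence

$$
\|\hat w-w_m\|^2\le P^9\varepsilon^{1/2}\le P^{9-256m}\le P^{-120m-122}=(\rho_{m+1}/P)^2 .
$$

Condition (ii) for $t=m+1$ implies $\hat w\in h_{m+1}$. ∎

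**Definition A.2** (Diagonal estimation). Let $R,B,Z$ be distributed as $R_j,B,Z_j$, and let $C=RB+\delta Z$. Alice holds $(R,C)$. Bob holds $B$ and has private randomness. After communicating, Bob outputs $\hat z\in\mathbb R^m$. They *succeed* if $\|C\|_\infty\le1/\delta$ and $|\hat z_i-Z_{ii}|\le2P^{-47}$ for all $i$.

**Lemma 2.** *A protocol for diagonal estimation with at most $b$ bits succeeds with probability at most*

$$
(4P^{-23})^m+2^{b+m}\delta^{mD/16}.
$$

***Proof of Lemma 2:***

*Step 1: correlation with rectangles.* Let $\alpha,\beta$ be complex functions bounded by one in modulus, and let $\Xi\in\mathbb R^{m\times m}$. Let $R',B'$ be independent copies of $R,B$. Two applications of the Cauchy–Schwarz inequality give

$$
\big|\mathbb E\,\alpha(R)\beta(B)e^{\mathrm i\langle\Xi,RB\rangle}\big|^4
\le\mathbb E\,e^{\mathrm i\langle\Xi,(R-R')(B-B')\rangle}
=\det(I+4\Xi^\top\Xi)^{-D/2}. \tag{A.3}
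$$

For the equality, the phase is a sum of $D$ independent copies of $2r^\top\Xi s$ with standard Gaussian $r,s\in\mathbb R^m$. Each copy contributes the factor $\mathbb E\,e^{-2\|\Xi s\|^2}=\det(I+4\Xi^\top\Xi)^{-1/2}$.

*Step 2: frequencies of high rank.* Let $k\in\mathbb Z^m$ have at least $m/2$ nonzero entries, and let $\Gamma=(m+1)\operatorname{diag}(k)$. Suppose that $|\alpha|,|\beta|\le1$ and that $\alpha(R,C)$ vanishes when $\|C\|_\infty>1/\delta$. We claim that

$$
\big|\mathbb E\,\alpha(R,C)\beta(B)e^{\mathrm i\langle\Gamma,Z\rangle}\big|\le\delta^{mD/16}. \tag{A.4}
$$

Let $\Theta$ be an $m\times m$ matrix with independent entries of density $1-|\theta|$ on $[-1,1]$. By Eq. (5), the conditional density of $C$ given $(R,B)$ is $(2\pi\delta)^{-m^2}\mathbb E_\Theta\,e^{\mathrm i\langle\Theta,C-RB\rangle/\delta}$. The expectation in Eq. (A.4) therefore equals

$$
(2\pi\delta)^{-m^2}\int_{\|C\|_\infty\le1/\delta}\mathbb E_\Theta\,\mathbb E_{R,B}\Big[\alpha(R,C)\beta(B)e^{\mathrm i\langle\Theta+\Gamma,\,C-RB\rangle/\delta}\Big]\,dC .
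$$

Since $\|\Theta\|\le m$, Weyl's inequality shows that $\Theta+\Gamma$ has at least $m/2$ singular values of size at least one. For fixed $C$ and $\Theta$, apply Eq. (A.3) with $\Xi=-(\Theta+\Gamma)/\delta$. The determinant is at least $\delta^{-m}$, so the inner expectation has modulus at most $\delta^{mD/8}$.

The region of integration has volume $(2/\delta)^{m^2}$. The whole expression thus has modulus at most $\delta^{mD/8-2m^2}$. Since $D\ge32m$, this proves Eq. (A.4).

*Step 3: the success probability.* Let $M=P^{46}$, and consider the Fejér kernel

$$
\kappa(s)=\sum_{|l|<M}(1-|l|/M)\,e^{\mathrm ils}.
$$

It is nonnegative, its coefficients sum to $M$, and $\kappa(s)\ge M\cos1\ge M/2$ for $|s|\le1/M$. Define

$$
J=\mathbf 1\{\|C\|_\infty\le1/\delta\}\prod_{i=1}^m\kappa\big((m+1)(Z_{ii}-\hat z_i)\big).
$$

Then $J\ge0$. Since $2(m+1)\le P$, we have $J\ge(M/2)^m$ whenever the protocol succeeds.

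Expand the product over $k\in\mathbb Z^m$. The terms with fewer than $m/2$ nonzero entries have total coefficient at most $2^mM^{m/2}$, and we bound each of their expectations by one.

For any other term, sum over the at most $2^b$ transcripts. The indicator of a transcript is a function of $(R,C)$ times a function of $B$ and Bob's randomness. Absorb the indicator of $\|C\|_\infty\le1/\delta$ into the first factor. Absorb $e^{-\mathrm i(m+1)\langle k,\hat z\rangle}$ into the second, and average it over Bob's randomness. Then Eq. (A.4) applies. These terms have total coefficient at most $M^m$, so

$$
\mathbb E J\le2^mM^{m/2}+M^m2^b\delta^{mD/16}.
$$

Dividing by $(M/2)^m$ proves the lemma. ∎

**Lemma 3.** *Suppose that Eq. (1) has a protocol of cost $Q\le(N-1)d^2L$, and let $\Lambda=\lceil10Q/((N-1)m)\rceil$. Then diagonal estimation has a protocol with at most $3m\Lambda$ bits that succeeds with probability at least $P^{-22m}$.*

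***Proof of Lemma 3:***

*Step 1: reduction to two parties.* Fix the coins of the protocol so that it succeeds with probability at least $2/3$ on the random instance of Section 4. For some $j\ge2$, the expected number of bits on channel $j$ is at most $Q/(N-1)$. This channel carries more than $m\Lambda$ bits with probability at most $0.1$.

Alice plays worker $j$, with input $X=(R_j,C_j)$. Bob holds $B$, privately samples the grids, the tables and $(R_i,Z_i)_{i\ge2,\,i\ne j}$, and plays all other parties. Truncate or pad their conversation to exactly $m\Lambda$ bits, and let Bob output $0$ if it is truncated. Note that $m\Lambda\le10d^2L+m\le P$. By Lemma 1, Bob's output satisfies

$$
\Pr[\text{the instance is regular and }\hat w\in h_{m+1}]\ge2/3-0.1-0.01\ge1/2. \tag{A.5}
$$

*Step 2: lists of cells.* For $1\le t\le m+1$, let $\Pi_t$ be the first $(t-1)\Lambda$ bits of the conversation. Let $W_t$ consist of all of Bob's data except $U_t,\dots,U_m$.

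The tables $U_t,\dots,U_m$ are independent of $(X,W_t)$. By the rectangle property, their conditional law given $(X,W_t,\Pi_t)$ is their prior law, conditioned on Bob's data being consistent with $\Pi_t$. This law does not depend on $X$, so Bob can sample from it.

Let $\tau=P^{-2}$. For $t\le m$, let $\mathcal L_t$ be the set of level-$t$ cells $h$ for which the conditional law of $U_t(h)$ given $(W_t,\Pi_t)$ has total variation distance more than $\tau$ from uniform. Let $\mathcal L_{m+1}$ consist of the level-$(m+1)$ cell containing $\hat w$. In every case, $\mathcal L_t$ is a function of $(W_t,\Pi_t)$.

The entries of $U_t$ are independent and uniform given $W_t$. Pinsker's inequality and superadditivity of mutual information, measured in nats, give

$$
2\tau^2\,\mathbb E|\mathcal L_t|\le\sum_hI(U_t(h);\Pi_t\mid W_t)\le I(U_t;\Pi_t\mid W_t)\le m\Lambda\le P
$$

for $t\le m$. Hence $\Pr[|\mathcal L_t|>P^6]\le1/P$ for all $t\le m+1$.

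*Step 3: a segment that makes progress.* Since $\Pi_1$ is empty, $\mathcal L_1=\emptyset$. On the event in Eq. (A.5), we have $h_{m+1}\in\mathcal L_{m+1}$. On that event there is therefore an index $t\le m$ with $h_t\notin\mathcal L_t$ and $h_{t+1}\in\mathcal L_{t+1}$. By averaging, there is a fixed $t$ for which the event

$$
G=\{\text{regular},\ \ h_t\notin\mathcal L_t,\ \ h_{t+1}\in\mathcal L_{t+1},\ \ |\mathcal L_{t+1}|\le P^6\}
$$

has probability at least $\frac1{2m}-\frac1P\ge\frac1{4m}$.

Let $S=(X,W_t,\Pi_t)$, and call $S$ *good* if $\Pr[G\mid S]\ge\frac1{8m}$. Then $S$ is good with probability at least $\frac1{8m}$. The objects $H$, $w_{t-1}$, $h_t$ and $\mathcal L_t$ are functions of $S$. If $S$ is good, then $h_t\notin\mathcal L_t$, so the law of $U_t(h_t)$ given $S$ is within $\tau$ of uniform. For every measurable set $E$ it follows that

$$
\Pr[U_t(h_t)\in E\mid S,G]\le8m\big(\mathrm{Unif}(E)+\tau\big). \tag{A.6}
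$$

*Step 4: rewinding.* In the new protocol, the parties first produce $\Pi_t$. Then, for each $i=0,\dots,n$, they do the following.

- Bob independently resamples $U_t,\dots,U_m$ from their conditional law given $(W_t,\Pi_t)$.
- The parties continue the original protocol from $\Pi_t$ for $\Lambda$ bits.
- Bob computes the resulting list $\mathcal L_{t+1}$ and picks one of its cells uniformly at random. He records its center $c^{(i)}$, or an arbitrary point if the list is empty.

The cost is $(t-1)\Lambda+(n+1)\Lambda\le3m\Lambda$. Given $S$, the $n+1$ copies are independent, and each has the law of the original execution given $S$.

Let $u^{(i)}$ be the value of $U_t(h_t)$ in copy $i$. Let $V$ be the $n\times n$ matrix with columns $u^{(i)}-u^{(0)}$, for $i=1,\dots,n$. Condition on a good $S$ and on $G$ holding in every copy. The copies remain independent, and each $u^{(i)}$ satisfies Eq. (A.6).

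A slab of half-width $\tau$ has uniform measure at most $\sqrt n\,\tau$ in $[-1,1]^n$, because its unit normal has a coordinate of size at least $1/\sqrt n$. A given column of $V$ is thus within distance $\tau$ of the span of the others with probability at most $8m(\sqrt n+1)\tau\le\frac1{2n}$. With probability at least $1/2$, this happens for no column. In that case $V$ is invertible and each row of $V^{-1}$ has norm at most $1/\tau$, so

$$
\|V^{-1}\|\le\sqrt n\,P^2. \tag{A.7}
$$

Consider the event that $S$ is good, $G$ holds in all copies, Eq. (A.7) holds, and Bob picks the cell $h_{t+1}$ in every copy. Its probability is at least

$$
\frac1{8m}\cdot(8m)^{-(n+1)}\cdot\frac12\cdot P^{-6(n+1)}\ge P^{-14m-8}\ge P^{-22m}.
$$

*Step 5: recovering the Hessian.* We show that Bob succeeds on this event. By Eq. (9),

$$
\big\|c^{(i)}-w_{t-1}-a_tH^{-1}u^{(i)}\big\|_\infty\le\rho_{t+1}/2\qquad(0\le i\le n). \tag{A.8}
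$$

In particular, $\|c^{(0)}-w_{t-1}\|_\infty\le\rho_{t+1}/2+\sqrt n\,a_t<2\rho_t/P$. By regularity, $c^{(0)}$ lies in $h_t$. Bob therefore identifies $h_t$, reads the vectors $u^{(i)}$ from his tables, and forms $V$.

Let $Y$ have columns $(c^{(i)}-c^{(0)})/a_t$. Eq. (A.8) gives $\|Y-H^{-1}V\|_\infty\le\rho_{t+1}/a_t=P^{-56}$. Together with Eq. (A.7), this yields

$$
\|YV^{-1}-H^{-1}\|\le n^{3/2}P^{-54}\le P^{-53}.
$$

Since $\|H\|\le P^3$, the matrix $\hat H=(YV^{-1})^{-1}$ exists and satisfies $\|\hat H-H\|\le2\|H\|^2P^{-53}\le2P^{-47}$.

By Eq. (8), the lower left block of $H$ is $\sum_{i\ge2}Z_i$, and Bob knows every summand except $Z_j$. He subtracts the known summands from the same block of $\hat H$ and outputs the diagonal. Each entry is within $2P^{-47}$ of the corresponding entry of $Z_j$. Finally, $\|C_j\|_\infty\le P^3\le1/\delta$ by Lemma 1. If any of Bob's computations is undefined outside this event, he outputs zero. ∎

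***Proof of Theorem 1:***

Let $Q$ be the cost of a protocol for Eq. (1). If $Q>(N-1)d^2L$, the bound holds. Otherwise, Lemmas 2 and 3 give

$$
P^{-22m}\le(4P^{-23})^m+2^{3m\Lambda+m}\,\delta^{mD/16}.
$$

The first term on the right is at most $\frac12P^{-22m}$. Take logarithms, and use $\log(1/\delta)=L/4$, $\log P\le L/512$ and $D\ge32$. We obtain

$$
3\Lambda\ge\frac{DL}{64}-22\log P-2\ge\frac{7DL}{512}.
$$

Since $DL\ge32\cdot512$, it follows that $\Lambda-1\ge DL/256$. By the definition of $\Lambda$,

$$
Q\ge\frac{(N-1)m(\Lambda-1)}{10}\ge\frac{(N-1)mDL}{2560}\ge\frac{NmdL}{10240}.
$$

For the last statement, note that $\log P=O(\log(Nd)+\log(L/d))$ when $L\ge d$. If $L/d\ge c_0\log(Nd)$ with $c_0$ large enough, then $512\log P\le34L/d\le L$. Setting 1 then applies with $m=\lfloor d/34\rfloor$. ∎

## B Proof of Theorem 2

Let $\varepsilon'=\varepsilon/(320d)$ and $\mathcal X=\{p\in\mathbb B:F(p)\le F^*+\varepsilon'\}$. Write $\bar\ell=\frac1N\sum_j\ell_j$. At the start of every iteration, $\Delta>\varepsilon$.

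**Lemma 4.** *RECUT maintains the following invariants: (i) $\mathcal X\subset K$; (ii) $\ell_j\le f_j$ on $K$ for every $j$; (iii) $\bar\ell\ge F^*-\Delta$ on $K$. Moreover, immediately after $\Delta$ is halved, $F(c)\le F^*+\Delta$.*

***Proof of Lemma 4:***

The invariants hold initially, because $f_j\ge-1$ and $F^*\le0$. A cut only shrinks $K$, so it preserves (ii) and (iii).

To show that a cut along $\nu$ preserves (i), it suffices to prove $\langle\nu,\zeta\rangle\le1/20$ on $\mathcal X$. Indeed, by Fact 1, rounding $\nu$ changes this inner product by at most $2d/(40d)=1/20$.

Consider a cut in Step 1. On $\mathcal X$, the residuals $f_j-\ell_j$ are nonnegative and have average at most $\varepsilon'+\Delta\le2\Delta$. Each residual is therefore at most $2N\Delta$ on $\mathcal X$. By Eq. (2), the chosen subgradient is nonzero, and $\langle\nu,\zeta\rangle\le\langle\nu,\zeta'\rangle\le1/20$ on $\mathcal X$.

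Consider a cut in Step 3, and let $g=\frac1N\sum_jg_j\in\partial F(c)$. On $\mathcal X$ we have $\langle Ag,\zeta\rangle\le F^*+\varepsilon'-F(c)\le\varepsilon'$. By Eq. (3),

$$
\langle A\bar\lambda,\zeta\rangle\le\varepsilon'+2d\cdot\frac{\Delta}{640d^2}\le\frac{\Delta}{160d}.
$$

Dividing by $\|A\bar\lambda\|>\Delta/(8d)$ gives the required bound.

Finally, consider the update in Eq. (4), with $\Delta$ denoting the value before halving. By Eq. (3) and Fact 1, $|\langle\lambda'_j-g_j,p-c\rangle|\le\Delta/8$ on $K$. The subgradient inequality then gives (ii). Since $\|A\bar\lambda\|\le\Delta/(8d)$, the new minorants satisfy

$$
\bar\ell\ge F(c)-\Delta/4-\Delta/8\ge F(c)-\Delta/2\qquad\text{on }K.
$$

This proves (iii) for the halved value. Evaluating the same inequality at a minimizer, which lies in $K$ by (i), gives $F(c)\le F^*+\Delta/2$. ∎

***Proof of Theorem 2:***

By Lemma 4, the output is $\varepsilon$-optimal. If $p^*$ is a minimizer, then $\mathcal X$ contains $(1-\varepsilon'/2)p^*+(\varepsilon'/2)\mathbb B$. Each cut removes at least a quarter of the volume of $K$ by Fact 2, so there are $O(d\log(d/\varepsilon))$ cuts. There are at most $\lceil L\rceil$ halvings. Every iteration performs a cut or a halving.

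A vector in the net is described by $O(d\log(2d))$ bits. When Step 2 is reached, every residual lies in $[0,2N\Delta]$ on the ball $\|\zeta\|\le1/20$. The subgradient inequality then gives $\|A(g_j-\lambda_j)\|\le40N\Delta$. Hence the accuracy in Eq. (3) is attained with $O(d\log(Nd))$ bits.

Each iteration thus costs $O(Nd\log(Nd))$ bits, and the theorem follows. ∎

## C Proof of Theorem 3

Let $\pi$ be the Euclidean projection onto the unit ball. For a convex, 1-Lipschitz loss $f_j$ on this ball, define

$$
\varphi_j(p)=\min_{\|q\|\le1}\{f_j(q)+\|p-q\|\}+\|p-\pi(p)\|.
$$

This function is convex and 2-Lipschitz on the whole space. It agrees with $f_j$ on the ball, and $\varphi_j(p)\ge f_j(\pi(p))$ everywhere.

***Proof of part (a):***

*Upper bound.* Let $f_j(u)$ be the maximum of $0$ and the values $\gamma-\sigma\langle a,u\rangle$ over the examples of worker $j$. These losses are convex and 1-Lipschitz, and $F^*=0$. Any point with $F\le\gamma/4$ classifies every example correctly. Apply Theorem 2.

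*Lower bound.* Let $k=\lfloor(d-2)/2\rfloor\ge34$. Take an instance of Eq. (1) with two workers in dimension $k$, with $f_j(0)=0$. Let $f_j^*(g)=\max_{\|q\|\le1}\{\langle g,q\rangle-f_j(q)\}$. For $z=(p,g,s)\in\mathbb R^{2k+1}$, define

$$
e_1(z)=\varphi_1(p)+f_1^*(g)-s,\qquad e_2(z)=\varphi_2(p)+f_2^*(-g)+s .
$$

Each $e_j$ is convex, 3-Lipschitz and known to worker $j$, and $e_j(0)\in[0,1]$. Evaluating both maxima at a minimizer $p^*$ of $F$ shows that

$$
e_1(z)+e_2(z)\ge2\big(F(\pi(p))-F^*\big). \tag{C.1}
$$

The point $p^*$ minimizes $\varphi_1+\varphi_2$ globally. Hence there is $g^*\in\partial\varphi_1(p^*)$ with $-g^*\in\partial\varphi_2(p^*)$. At $z^*=(p^*,g^*,\langle g^*,p^*\rangle)$, both $e_1$ and $e_2$ vanish, and $\|z^*\|\le3$.

Let $\eta=120\sqrt d\,\gamma\le1$, and fix a finite Euclidean $\eta$-net of $[-4,4]^{2k+1}$. At each net point, worker $j$ takes a supporting affine function $e'$ of $e_j$ and forms the inequality $\eta-e'(z)>0$. Worker 1 also forms the inequalities $4\pm z_i>0$.

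View each inequality as a linear form in $(z,1)$. Since $-24\sqrt d\le e'(0)\le1$, its coefficient vector has norm at most $30\sqrt d$. Its value at $(z^*,1)$ is at least $\eta$, and $\|(z^*,1)\|\le4$. After normalization, and padding with a zero coordinate if necessary, these vectors are positive examples in $\mathbb R^d$ with margin at least $\eta/(120\sqrt d)=\gamma$.

In any consistent linear classifier, the homogenizing coordinate is positive, because of the inequalities $4\pm z_i>0$. Dividing by it gives a point $z$ of the cube that satisfies all the inequalities. At the nearest net point, Lipschitz continuity gives $e_j(z)\le e'(z)+6\eta<7\eta$ for both $j$. By Eq. (C.1), $\pi(p)$ is $7\eta$-optimal. Theorem 1, in dimension $k$ and with accuracy $7\eta$, now gives $\Omega(d^2\log(1/\gamma))$. ∎

***Proof of part (b):***

*Upper bound.* On the unit ball of $\mathbb R^{d+1}$, give worker $j$ the loss

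$$
(p,s)\mapsto2s+N\max\{0,\ \varphi_j(2p)-2s\}.
$$

The average of these losses is at least $\max_j\varphi_j(2p)\ge\max_jf_j(\pi(2p))$. It equals the optimal worst-case value when $2p$ is a minimizer and $2s$ is that value. This point lies in the unit ball because $|f_j|\le1$. The losses are convex and $7N$-Lipschitz, so we divide them by $7N$ and apply Theorem 2 with accuracy $\varepsilon/(7N)$.

*Lower bound.* Take an instance of Eq. (1) in dimension $d-N+1\ge d/2$, with $f_j(0)=0$. Let $r=3\sqrt N$. On the unit ball of $\mathbb R^d$, with variables $(p,s_2,\dots,s_N)$, define

$$
f_1'=\varphi_1(rp)+r\sum_{j\ge2}s_j,\qquad f_j'=\varphi_j(rp)-rs_j\quad(j\ge2).
$$

Then $\max_jf_j'\ge\frac1N\sum_jf_j'\ge F(\pi(rp))$. All the $f_j'$ equal $F^*$ at the point $p=p^*/r$, $s_j=(f_j(p^*)-F^*)/r$. This point has squared norm at most $(4N-3)/(9N)\le1$.

The functions $f'_j$ are convex, $9N$-Lipschitz and vanish at the origin. After division by $9N$ they form an admissible worst-case instance. An $\varepsilon$-optimal point for it yields a $9N\varepsilon$-optimal point for Eq. (1). Theorem 1 gives $\Omega(Nd^2L)$. ∎

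## D Comparison of Communication Bounds

Table D1 lists the bounds for convex Lipschitz losses in the regime $L\ge c_0d\log(Nd)$. The cited papers use different normalizations of the domain and the objective. These change $\varepsilon$ by factors polynomial in $N$ and $d$, which does not affect the entries.

**Table D1.** Total number of bits for Eq. (1), with $L=\log(1/\varepsilon)$.

| Reference | Workers | Lower bound | Upper bound |
|---|---|---|---|
| Tsitsiklis and Luo [1] | $2$ | $\Omega(dL)$ | $O(d^2L^2)$ |
| Korhonen and Alistarh [2] | $N$ | $\Omega(NdL)$ | for smooth, strongly convex problems only |
| **Theorems 1 and 2** | $N$ | $\Omega(Nd^2L)$ | $O(Nd^2L\log(Nd))$ |
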